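\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{\Large\bf The moment-based globalized distributionally robust counterpart:
a corrected reformulation with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.7in}
{\bf Abstract.}
The main theorem of Ding, Huang and Wang (arXiv:2008.08256, Theorem 3.1) asserts that a globalized distributionally robust counterpart (GDRC) with uncertain mean and covariance is equivalent to a certain finite convex system. We show by one-dimensional examples that this equivalence is false, so it cannot be proved as stated. The system does imply the GDRC, and this follows by expanding one square. We then obtain an exact reformulation for the same sets, distance functions and constraint functions. It is a family of convex systems indexed by one scalar. The proof rests on the Cauchy--Schwarz inequality and the existence of supporting hyperplanes, and needs neither duality for moment problems nor a minimax theorem. The same proof gives a necessary and sufficient condition for the original system to be exact. An example shows that the scalar index cannot be removed in general.

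\vskip 0.1cm
{\bf Key words and phrases:} Distributionally robust optimization; Globalized robust counterpart; Moment bounds; Conjugate function.

\vskip 0.1cm
{\bf Mathematics Subject Classification:} 90C15; 90C25
\end{minipage}
\end{center}

\section{Introduction}
Distributionally robust optimization protects a decision against every distribution in an ambiguity set. Ambiguity sets described by two moments go back to Scarf \cite{S}. Popescu \cite{P} reduced problems with known mean and covariance to one dimension. Natarajan, Sim and Uichanco \cite{NSU} gave a conic formula for the worst-case expectation of a piecewise linear utility, and Delage and Ye \cite{DY} allowed the moments to vary in confidence regions.

A globalized constraint is less demanding than a robust one. It is enforced on a normal range of the data, and outside that range it may be violated by an amount that depends on the distance to the range. The idea is due to Ben-Tal, Boyd and Nemirovski \cite{BBN}. Ben-Tal, Brekelmans, den Hertog and Vial \cite{BBHV} expressed such constraints through support functions and conjugates. Li and Kwon \cite{LK} used penalties on the moments in portfolio selection, and Ding, Huang and Wang \cite{DHW} formulated the moment-based globalized distributionally robust counterpart (GDRC) studied here. The later models of Liu, Chen and Wang \cite{LCW} and of Li and Xing \cite{LX} use different penalties, based on distances between distributions and on the distance of the random vector to a core set.

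The main result of \cite{DHW}, Theorem 3.1 there, states that the GDRC with a separable distance function is equivalent to the convex system \eqref{S} below. Its proof dualizes a moment problem, changes variables, exchanges a supremum with an infimum, and dualizes again. The exchange is not valid, and \emph{the stated equivalence is false}. We know of no other proof of the statement and of no earlier correction. Our purpose is to give short proofs of the part that is true and of a corrected equivalence in the same generality.

Several ingredients are known, although we prove all of them except Lemma \ref{sup}. The variables $t,z$ come from the formula for known moments in \cite{NSU}. Step 1 in the proof of Theorem \ref{exact} is a rank-one counterpart of the maximization over choice probabilities of Ahipa\c{s}ao\u{g}lu, Li and Natarajan \cite{ALN}, combined with the projection property of \cite{P}. Step 2 is the linear case of the formula of \cite{BBHV}. Obtaining multipliers from a perturbation function is standard \cite{R}. What we add are the counterexamples, the corrected system with its direct derivation, and the criterion for exactness.

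Section 2 describes the model. Section 3 proves the valid half of the original theorem and disproves the other half. Section 4 gives the exact reformulation and its consequences, and Section 5 concludes.

\medskip
{\bf Notation}

We write $\mathbb{S}^k$ for the symmetric $k\times k$ matrices and pair matrices by $\tr(X^TY)$. The support function of a set $C$ is $\delta^*(y|C)=\sup_{u\in C}\langle y,u\rangle$. The conjugate of a function of two variables is
$$\varphi^*(\lambda;\lambda')=\sup_{\nu,\nu'}\{\langle\lambda,\nu\rangle+\langle\lambda',\nu'\rangle-\varphi(\nu,\nu')\}.$$
We use the supporting hyperplane theorem in the following form.

\begin{lemma}[{\cite[Theorems 7.2 and 23.4]{R}}]\label{sup}
Let $V:\R^d\to[-\infty,+\infty]$ be concave, with $V>-\infty$ near $0$ and $V(0)<+\infty$. Then there is $y\in\R^d$ such that $V(u)\le V(0)+y^Tu$ for all $u$.
\end{lemma}

\section{The moment-based GDRC}
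We keep the setting of \cite[Section 3]{DHW}. The decision is $x\in\R^n$, the random vector is $\xi\in\R^k$, and
$$g(x,\xi)=\max_{i=1,\dots,m}\{a_i(x)+b_iw(x)^T\xi\},$$
where $a_i(\cdot)$ and $w(\cdot)$ are affine. We abbreviate $a_i=a_i(x)$ and $w=w(x)$. The outer ($j=1$) and inner ($j=2$) sets of moments are
$$\U_{\mu j}=\mu_0+AU_j,\qquad \U_{\Sigma j}=\Sigma_0+Z_j .$$
Here $A\in\mathbb{S}^k$, the sets $U_1,Z_1$ are convex, and $U_2\subset U_1$, $Z_2\subset Z_1$ are compact convex sets containing $0$. The outer sets need not be closed or bounded. The elements of $\U_{\Sigma1}$ are covariance matrices, so they are positive semidefinite.

A distance function of type (C1) has the form $\varphi(\mu,\mu')+\psi(\Sigma,\Sigma')$, where $\varphi$ and $\psi$ are nonnegative, jointly convex and zero on the diagonal. As in the notation of \cite{DHW}, these functions are real-valued; we do not treat distances that take the value $+\infty$. The functions
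$$f(\mu)=\min_{\mu'\in\U_{\mu2}}\varphi(\mu,\mu'),\qquad h(\Sigma)=\min_{\Sigma'\in\U_{\Sigma2}}\psi(\Sigma,\Sigma')$$
are convex and nonnegative, and $f(\mu_0)=h(\Sigma_0)=0$. The GDRC is the constraint
\begin{equation}\label{G}
E_P[g(x,\xi)]\le f(\mu)+h(\Sigma)\quad\text{for every $P$ with mean $\mu\in\U_{\mu1}$ and covariance $\Sigma\in\U_{\Sigma1}$.}
\end{equation}

The reformulations are written in terms of
\begin{align*}
\Phi(y,\lambda)&=y^T\mu_0+\delta^*(A(y-\lambda)|U_1)+\delta^*(A\lambda|U_2)+\varphi^*(\lambda;-\lambda),\\
\Psi(Q,Y)&=\tr(Q^T\Sigma_0)+\delta^*(Q-Y|Z_1)+\delta^*(Y|Z_2)+\psi^*(Y;-Y).
\end{align*}
We compare these with the convex functions
$$F(y)=\sup_{\mu\in\U_{\mu1}}\{y^T\mu-f(\mu)\},\qquad G(Q)=\sup_{\Sigma\in\U_{\Sigma1}}\{\tr(Q^T\Sigma)-h(\Sigma)\}.$$
Writing out the definitions gives
\begin{equation}\label{Phi}
\Phi(y,\lambda)=\sup_{\mu\in\U_{\mu1},\ \mu'\in\U_{\mu2},\ \nu,\nu'}
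\{(y-\lambda)^T\mu+\lambda^T\mu'+\lambda^T(\nu-\nu')-\varphi(\nu,\nu')\},
\end{equation}
and likewise for $\Psi$. Hence $\Phi$ and $\Psi$ are jointly convex, and the choice $(\nu,\nu')=(\mu,\mu')$ shows that
\begin{equation}\label{weak}
F(y)\le\Phi(y,\lambda),\qquad G(Q)\le\Psi(Q,Y).
\end{equation}

\section{GDRC with (C1) type function: the finite system}
Theorem 3.1 of \cite{DHW} asserts that the system
\begin{equation}\label{S}
\left\{
\begin{array}{l}
p+s\le0,\quad t^2\le 4zv,\quad z>0,\\[2pt]
\Psi(Q,Y)+v\le s,\\[2pt]
\Phi(b_iw,\lambda_i)+a_i-b_it+b_i^2z\le p,\quad i=1,\dots,m,\\[2pt]
\begin{pmatrix}4z&w^T\\ w&Q\end{pmatrix}\succeq0
\end{array}
\right.
\end{equation}
is convex, and that $x$ satisfies \eqref{G} if and only if \eqref{S} can be solved for $p,s,t,v,z\in\R$, $\lambda_i\in\R^k$ and $Q,Y\in\R^{k\times k}$. By Schur's complement, the last line means $Q\succeq ww^T/(4z)$. The following part of the assertion is true.

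\begin{thm}\label{safe}
The feasible set of \eqref{S} is convex. If \eqref{S} is solvable at $x$, then $x$ satisfies GDRC \eqref{G}.
\end{thm}

\begin{proof}
The set is convex because $\Phi$, $\Psi$ and $t^2/(4z)$ are convex and $a_i,w$ are affine in $x$. Let $P$ be as in \eqref{G} and put $X=w^T(\xi-\mu)$. From $(X+t-2zb_i)^2\ge0$ and \eqref{weak},
$$a_i+b_iw^T\xi\le a_i+b_iw^T\mu-b_it+b_i^2z+\frac{(X+t)^2}{4z}\le p+f(\mu)+\frac{(X+t)^2}{4z}.$$
The last term has expectation $(w^T\Sigma w+t^2)/(4z)\le\tr(Q\Sigma)+v\le s+h(\Sigma)$. Take the maximum over $i$, then expectations, and use $p+s\le0$.
\end{proof}

The converse fails. In all our examples $n=k=1$, $m=2$, $a_1=a_2=x$, $w=A=\Sigma_0=1$, $\mu_0=0$, $Z_2=\{0\}$ and $\psi(\Sigma,\Sigma')=|\Sigma-\Sigma'|$. Since $G(Q)\ge Q$, every solution of \eqref{S} then has $s\ge(1+t^2)/(4z)$.

\begin{example}\label{ex1}
Let $b=(1,-1)$, so that $g=x+|\xi|$. Let $U_2=[-1,1]$ and $\varphi(\mu,\mu')=|\mu-\mu'|$, and take any admissible outer sets. Since
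$$E|\xi|\le\sqrt{\mu^2+\Sigma}\le\sqrt2+(|\mu|-1)^++|\Sigma-1|=\sqrt2+f(\mu)+h(\Sigma),$$
every $x\le-\sqrt2$ satisfies \eqref{G}. On the other hand $F(\pm1)\ge1$, so the average of the rows $i=1,2$ of \eqref{S} gives $p\ge x+1+z$. Therefore
$$0\ge p+s\ge x+1+z+\frac1{4z}\ge x+2 .$$
Thus every $x\in(-2,-\sqrt2\,]$ satisfies the GDRC and is rejected by \eqref{S}.
\end{example}

The failure also occurs for the hinge function that defines CVaR, with a quadratic distance between means.

\begin{example}\label{ex2}
Let $b=(0,1)$, so that $g=x+\xi^+$. Let $U_1=[-1,1]$, $U_2=Z_1=\{0\}$ and $\varphi(\mu,\mu')=(\mu-\mu')^2/2$. Then
$$E\xi^+\le\frac{\mu+\sqrt{1+\mu^2}}2\le\frac12+\frac\mu2+\frac{\mu^2}4\le\frac34+\frac{\mu^2}2,$$
so $x=-3/4$ satisfies \eqref{G}. As $F(0)=0$ and $F(1)=1/2$, system \eqref{S} gives $p\ge x$ and $p\ge x+\frac12-t+z$. Averaging with weights $\frac15,\frac45$ and using $t^2/(4z)\ge\frac45t-\frac{16}{25}z$, we get
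$$0\ge p+s\ge x+\frac25+\frac{4z}{25}+\frac1{4z}\ge x+\frac45 .$$
Hence \eqref{S} rejects $x=-3/4$.
\end{example}

The error in \cite{DHW} is in the passage from (3.13) to (3.14) of that paper, where the supremum over the moments is exchanged with the infimum over $t,z$. The objective contains a maximum over $i$ and need not be concave in $\mu$, so a single pair $(t,z)$ need not serve all means.

\section{GDRC with (C1) type function: an exact reformulation}
Put $b_-=\min_ib_i$ and $b_+=\max_ib_i$. For $\beta\in\R$ consider the system
\begin{equation}\label{Sb}
\left\{
\begin{array}{l}
p+s\le0,\quad \beta t-\beta^2z\le v,\quad z>0,\\[2pt]
\Psi(Q,Y)+v\le s,\\[2pt]
\Phi(\beta w,\lambda)+a_i-b_it+b_i^2z\le p,\quad i=1,\dots,m,\\[2pt]
\begin{pmatrix}4z&w^T\\ w&Q\end{pmatrix}\succeq0 .
\end{array}
\right.
\end{equation}
It differs from \eqref{S} in two places. The function $\Phi$ is evaluated at $\beta w$, and $t^2/(4z)=\max_\beta\{\beta t-\beta^2z\}$ is replaced by one of its tangent planes. For fixed $\beta$, its feasible set is again jointly convex in $x$ and the auxiliary variables. Call $x$ \emph{degenerate} if $b_-=b_+$, or if $w^T\Sigma w=0$ for all $\Sigma\in\U_{\Sigma1}$.

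\begin{thm}\label{exact}
\begin{enumerate}
\item[\rm(i)] A nondegenerate $x$ satisfies GDRC \eqref{G} if and only if \eqref{Sb} is solvable for every $\beta\in(b_-,b_+)$. The auxiliary variables may depend on $\beta$.
\item[\rm(ii)] If $x$ is nondegenerate and $\beta\mapsto F(\beta w)$ is finite and affine on $[b_-,b_+]$, then $x$ satisfies \eqref{G} if and only if \eqref{S} is solvable.
\item[\rm(iii)] A degenerate $x$ satisfies \eqref{G} if and only if there are $\lambda_1,\dots,\lambda_m$ with $a_i+\Phi(b_iw,\lambda_i)\le0$ for all $i$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Delta$ be the set of probability vectors in $\R^m$. For $\pi\in\Delta$, denote the mean and the variance of the slopes by
$$\beta_\pi=\sum_i\pi_ib_i,\qquad r_\pi=\sum_i\pi_ib_i^2-\beta_\pi^2 .$$

\emph{Step 1. GDRC \eqref{G} is equivalent to}
\begin{equation}\label{primal}
\pi^Ta+F(\beta_\pi w)+\sqrt{r_\pi\,w^T\Sigma w}\le h(\Sigma)\qquad\forall\,\pi\in\Delta,\ \Sigma\in\U_{\Sigma1}.
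\end{equation}
If $\xi$ has moments $(\mu,\Sigma)$ and $I$ is a random index with law $\pi$, then
$$E[g(x,\xi)]\ge E[a_I+b_Iw^T\xi]=\pi^Ta+\beta_\pi w^T\mu+\Cov(b_I,w^T\xi),$$
with equality when $I$ is the first index attaining the maximum in $g$. By the Cauchy--Schwarz inequality the covariance is at most $\sqrt{r_\pi w^T\Sigma w}$. So \eqref{primal} implies \eqref{G}.

For the converse it suffices to attain this bound on the covariance for any prescribed $\pi,\mu,\Sigma$. Take $I$ with law $\pi$ and write $b_I=\beta_\pi+\sqrt{r_\pi}\,T$, where $T$ has mean $0$ and variance $1$ (any such $T$ will do if $r_\pi=0$). Choose a unit vector $e$ with $\Sigma^{1/2}w=\sqrt{w^T\Sigma w}\;e$ and a standard normal vector $N$ independent of $(I,T)$. Then
$$\xi=\mu+\Sigma^{1/2}\big(Te+N-(e^TN)e\big)$$
has moments $(\mu,\Sigma)$ and satisfies $w^T(\xi-\mu)=\sqrt{w^T\Sigma w}\;T$, as required.

\smallskip
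\emph{Step 2. $F(y)=\min_\lambda\Phi(y,\lambda)$ and $G(Q)=\min_Y\Psi(Q,Y)$.}
By \eqref{weak} we may assume $F(y)<\infty$. Apply Lemma \ref{sup} to
$$(u,u')\mapsto\sup_{\mu\in\U_{\mu1},\,\mu'\in\U_{\mu2}}\{y^T\mu-\varphi(\mu-u,\mu'-u')\},$$
which is concave, is never $-\infty$, and equals $F(y)$ at $0$. We obtain $\lambda,\lambda'$ such that
$$y^T\mu-\varphi(\nu,\nu')\le F(y)+\lambda^T(\mu-\nu)+\lambda'^T(\mu'-\nu')$$
for all $\mu\in\U_{\mu1}$, $\mu'\in\U_{\mu2}$ and all $\nu,\nu'$. Letting $\nu=\nu'$ vary forces $\lambda'=-\lambda$. By \eqref{Phi} the inequality then says $\Phi(y,\lambda)\le F(y)$. The same argument applies to $G$.

\smallskip
\emph{Step 3. The multipliers $t$ and $z$.}
Let $x$ be nondegenerate. We treat both systems at once. For \eqref{S}, put $B=\R$ and $c_i=a_i+F(b_iw)$. For \eqref{Sb} with $\beta\in(b_-,b_+)$, put $B=\{\beta\}$ and $c_i=a_i+F(\beta w)$. The system is solvable if and only if some $t\in\R$ and $z>0$ satisfy
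\begin{equation}\label{dual}
c_i-b_it+b_i^2z+\beta t-\beta^2z+\frac{w^T\Sigma w}{4z}\le h(\Sigma)\qquad\forall\,i,\ \beta\in B,\ \Sigma\in\U_{\Sigma1}.
\end{equation}
Indeed, \eqref{dual} follows by adding the rows of the system and using \eqref{weak}. Given \eqref{dual}, take $Q=ww^T/(4z)$, the minimizers from Step 2, and the least admissible $v,s,p$. We claim that such $t,z$ exist if and only if
\begin{equation}\label{mid}
\pi^Tc+\sqrt{r_\pi\,w^T\Sigma w}\le h(\Sigma)\qquad\forall\,\Sigma\in\U_{\Sigma1},\ \pi\in\Delta\text{ with }\beta_\pi\in B.
\end{equation}
Either condition forces all $c_i$ to be finite. To get \eqref{mid}, average \eqref{dual} with weights $\pi_i$ at $\beta=\beta_\pi$ and use $zr_\pi+w^T\Sigma w/(4z)\ge\sqrt{r_\pi w^T\Sigma w}$.

Conversely, assume \eqref{mid}. For $u\in\R^3$ let $V(u)$ be the supremum of $\pi^Tc+\sqrt{\rho\tau}-h(\Sigma)$ over $\pi\in\Delta$, $\beta\in B$, $\Sigma\in\U_{\Sigma1}$ and $\rho,\tau\ge0$, subject to
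$$\beta_\pi-\beta=u_1,\qquad \rho-\sum_i\pi_ib_i^2+\beta^2\le u_2,\qquad \tau-w^T\Sigma w\le u_3 .$$
The objective is concave and the constraints are jointly convex, so $V$ is concave. By \eqref{mid}, $V(0)\le0$. To see that $V>-\infty$ near $0$, fix $\beta\in B\cap(b_-,b_+)$ and $\Sigma$ with $w^T\Sigma w>0$, set $\rho=\tau=0$, and let $\pi$ mix the two extreme slopes so that $\beta_\pi=\beta+u_1$. Both inequalities are strict at $u=0$, hence hold for small $u$.

Lemma \ref{sup} now gives $t,z,\gamma$ with $V(u)\le tu_1+zu_2+\gamma u_3$. Take for $\pi$ the $i$-th vertex of $\Delta$, and choose $u$ so that all three constraints are equalities. This yields
$$c_i-b_it+b_i^2z+\beta t-\beta^2z+\gamma\,w^T\Sigma w-h(\Sigma)\le z\rho+\gamma\tau-\sqrt{\rho\tau}$$
for all $i$, $\beta\in B$, $\Sigma\in\U_{\Sigma1}$ and $\rho,\tau\ge0$. The right side is positively homogeneous in $(\rho,\tau)$ and bounded below, so it is nonnegative. Taking $\tau=1$ and $\rho\to\infty$ shows $z>0$. Taking $(\rho,\tau)=(1,4z^2)$ shows $\gamma\ge1/(4z)$. Now $\rho=\tau=0$ gives \eqref{dual}, and the claim is proved.

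\smallskip
It remains to compare \eqref{mid} with \eqref{primal}. For (i), the conditions \eqref{mid} for all $\beta\in(b_-,b_+)$ say that \eqref{primal} holds whenever $b_-<\beta_\pi<b_+$. These $\pi$ are dense in $\Delta$, and the left side of \eqref{primal} is lower semicontinuous in $\pi$, so this is equivalent to \eqref{primal}. For (ii), we have $\sum_i\pi_iF(b_iw)=F(\beta_\pi w)$, so \eqref{mid} with $B=\R$ is \eqref{primal}. For (iii), the square root in \eqref{primal} vanishes and $\min h=0$. By convexity in $\pi$, \eqref{primal} reduces to $a_i+F(b_iw)\le0$ for all $i$, and Step 2 applies.
\end{proof}

The proof shows what the finite system loses. For nondegenerate $x$, system \eqref{S} is condition \eqref{primal} with $F(\beta_\pi w)$ replaced by $\sum_i\pi_iF(b_iw)$. The difference is the gap in Jensen's inequality,
$$J(\pi)=\sum_i\pi_iF(b_iw)-F(\beta_\pi w)\ge0 .$$
It vanishes when the mean is known, that is, $U_1=\{0\}$. It also vanishes when $U_1=U_2$ and $b_-b_+\ge0$, since $F$ is then finite and positively homogeneous. In both cases (ii) applies, whatever $Z_1$, $Z_2$ and $\psi$ are. The hypothesis of (ii) is sharp in the following sense.

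\begin{cor}
Fix all data except $a=(a_1,\dots,a_m)$. Suppose that $b_-<b_+$, that $w^T\Sigma_0w>0$, and that \eqref{G} holds for at least one $a$. Then \eqref{G} is equivalent to the solvability of \eqref{S} for every $a\in\R^m$ if and only if $\beta\mapsto F(\beta w)$ is affine on $[b_-,b_+]$.
\end{cor}

\begin{proof}
Put $D=(b_+-b_-)/2$. We have $r_\pi\le D^2$, with equality exactly when $\pi$ gives mass $\frac12$ to each of the values $b_-,b_+$. Let
$$K(d)=\sup_{\Sigma\in\U_{\Sigma1}}\{d\sqrt{w^T\Sigma w}-h(\Sigma)\}.$$
Since \eqref{primal} holds for some $a$, the functions $\beta\mapsto F(\beta w)$ and $K$ are finite on $[b_-,b_+]$ and $[0,D]$, respectively. Being convex and lower semicontinuous, they are continuous there. Moreover $K(0)=0<K(D)$, so $K(d)<K(D)$ for $0\le d<D$.

Sufficiency is Theorem \ref{exact}(ii). Suppose that $F(\beta w)$ is not affine, and take $a_i=\alpha-F(b_iw)$. By \eqref{mid}, system \eqref{S} is solvable if and only if $\alpha\le-K(D)$. By \eqref{primal}, the GDRC holds if and only if
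$$\alpha\le-\max_{\pi\in\Delta}\{K(\sqrt{r_\pi})-J(\pi)\}.$$
This maximum is less than $K(D)$. Indeed, if $r_\pi=D^2$ then $J(\pi)>0$, because a convex function that is not affine lies strictly below its chord at the midpoint. So the two conditions on $\alpha$ differ.
\end{proof}

Unlike \eqref{S}, the reformulation in Theorem \ref{exact}(i) involves infinitely many values of $\varphi^*$. This cannot be avoided by a formula that is to hold for all distance functions of type (C1).

\begin{example}
Use the common data of Section 3, with $g=x+|\xi|$, $U_1=[-1,1]$, $U_2=Z_1=\{0\}$ and
$$\varphi(\mu,\mu')=\sqrt{1+(\mu-\mu')^2}-1 .$$
For mean $\mu$ and variance $1$, the largest value of $E|\xi|$ is $\sqrt{1+\mu^2}$, attained by a law on the two points $\pm\sqrt{1+\mu^2}$. So $x=-1$ satisfies \eqref{G}, and the constraint is tight at every $\mu$.

Consider any system in which $\varphi$ enters only through the values of $\varphi^*$ at finitely many points, which may depend on the variables. Suppose it has a solution with $x=-1$. Let $\Lambda$ consist of $(0,0)$ and of the points used by this solution at which $\varphi^*$ is finite. Define
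$$\tilde\varphi(\mu,\mu')=\max_{(\lambda,\lambda')\in\Lambda}\{\lambda\mu+\lambda'\mu'-\varphi^*(\lambda;\lambda')\}.$$
This function is convex and $0\le\tilde\varphi\le\varphi$, so it is an admissible distance. Also $\tilde\varphi^*\ge\varphi^*$ everywhere, with equality on $\Lambda$. Hence the same solution solves the system for $\tilde\varphi$. But $\tilde\varphi(\cdot,0)$ is piecewise linear, so $\tilde\varphi(\mu,0)<\varphi(\mu,0)$ for some $\mu\in[-1,1]$, and $x=-1$ violates the GDRC for $\tilde\varphi$. No such system is therefore exact for all $\varphi$.
\end{example}

\section{Conclusion}
The finite system of \cite[Theorem 3.1]{DHW} is a safe convex approximation of the moment-based GDRC, but in general it is not equivalent to it. Apart from degenerate points, the whole loss is a Jensen gap in the term that accounts for the uncertain mean. Fixing the average slope $\beta$ removes the gap and gives an exact family of convex systems. It would be useful to know for which particular distances, beyond those covered by Theorem \ref{exact}(ii), this family has a finite conic description.

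\end{document}
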